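\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\calW}{{\mathcal W}}
\newcommand{\calS}{{\mathcal S}}
\newcommand{\calT}{{\mathcal T}}
\newcommand{\calU}{{\mathcal U}}
\newcommand{\calP}{{\mathcal P}}
\newcommand{\calE}{{\mathcal E}}
\newcommand{\x}{{\mathsf x}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\dd}{\,{\mathrm d}}
\newcommand{\Ran}{R_{\mathrm{an}}}
\newcommand{\Rmer}{R_{\mathrm{mer}}}
\newcommand{\Ropt}{R_{\mathrm{opt}}}
\newcommand{\Rell}{R_{\mathrm{ell}}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\err}{err}
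\DeclareMathOperator{\diag}{diag}

\title{Optimality of Krylov subspace methods for bivariate \\ matrix functions when the adjoint is available}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tensorized Arnoldi method approximates a bivariate matrix function $f\{A,B\}(cd^T)$ at a linear rate determined by the nearest singularity of $f$. We ask whether an adaptive, randomized algorithm that also multiplies with $A^*$ can have a better asymptotic rate, in the worst case over matrices of all sizes with numerical range in a compact convex set $\E$. We show that, with a bounded number of products per step, the only singularities such an algorithm can pass are poles that do not depend on the second variable. The Arnoldi rate is therefore optimal for Sylvester, Lyapunov and Stein equations and, if $\E$ has interior points, for the Fr\'echet derivatives of the square root and the logarithm. The exception for poles is necessary. For a linear system, the optimal rate is that of the worst ellipse contained in $\E$. When the exterior conformal map of $\E$ is not rational, as for polygons, we obtain a necessary and sufficient condition on $f$ for the Arnoldi rate to be optimal.
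\end{abstract}

\section{Introduction}

A function $f(x,y)$ that is analytic near the spectra of two square matrices $A$ and $B$ defines a linear operator $f\{A,B\}$, by extending the rule that $x^iy^j$ acts as $C\mapsto A^iC(B^T)^j$; see~\cite{Kressner2014}. The choices $1/(x+y)$ and $1/(1-xy)$ solve Sylvester and Stein equations, and the divided difference of a univariate function gives its Fr\'echet derivative. For large matrices and $C=cd^T$, Kressner~\cite{Kressner2019} proposed to approximate $f\{A,B\}(C)$ from the tensor product of the Krylov subspaces $\mathcal K_k(A,c)$ and $\mathcal K_\ell(B,d)$. He bounded the error by a polynomial approximation error on $\E\times\F$, where $\E$ and $\F$ contain the numerical ranges $\calW(A)$ and $\calW(B)$. The constant in this bound was made absolute in~\cite{CrouzeixKressner}. It can be reduced further by the recent proofs of Crouzeix's conjecture~\cite{Jin,LoristSchwenninger} and its complete version~\cite{OpenAI}.

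These results do not tell whether a different algorithm could converge faster. In many applications products with $A^*$ cost the same as products with $A$. For Fr\'echet derivatives, the method of~\cite{Kressner2019} already uses both, but keeps them in separate Krylov subspaces. An algorithm that mixes them evaluates noncommutative polynomials in $A$ and $A^*$, to which lower bounds for ordinary polynomial approximation do not apply.

In this work, we study what such algorithms can achieve. We fix compact convex sets $\E,\F$, neither of them a point, and consider the worst case over matrices of all sizes, in exact arithmetic. A step consists of $b$ products with $A$ and $b$ products with $A^*$, performed simultaneously. Algorithms may be adaptive and randomized, and they may know $B$ completely. All rates are asymptotic in the number of steps. Our results are as follows.
\begin{enumerate}
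\item The Arnoldi rate is given by the largest conformal level set of $\E$ in which $f(\cdot,y)$ is analytic for all $y\in\F$. For fixed $b$, no algorithm exceeds the rate of the largest level set in which these functions are \emph{meromorphic, with poles that do not depend on $y$}. The Arnoldi rate is thus optimal whenever the two level sets coincide. If the exterior conformal map of $\E$ is not rational, it is optimal only then (Theorem~\ref{thm:main}).

\item For one simple pole, that is, for a linear system, the optimal rate is that of the worst \emph{ellipse contained in $\E$} (Theorem~\ref{thm:pole}). It is approached by recurrences of fixed length, and it is strictly better than the Arnoldi rate unless $\E$ is an ellipse.

\item For Sylvester equations, the Arnoldi rate remains optimal if each of the $k$ steps has block size $b=o(k)$. For $b/k\to\infty$, the optimal rate is given by ellipses (Theorem~\ref{thm:sylvester}).

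\item Suppose that $\E$ has interior points and that one of the nearest singularities of a univariate function is not a pole. For its Fr\'echet derivative, no use of $2k$ products with $A$ or $A^*$ has a better rate than two separate Arnoldi processes of length $k$ (Theorem~\ref{thm:frechet}).
\end{enumerate}

Upper bounds in terms of conformal maps are well established; see~\cite{Eiermann} for linear systems, \cite{BeckermannReichel} for matrix functions, and~\cite{Beckermann,SimonciniDruskin} for matrix equations. Near-optimality results such as~\cite{ChenPersson} compare a Krylov method with other elements of the same subspace. Lower bounds for arbitrary algorithms go back to Nemirovsky and Yudin; see~\cite{Nemirovsky}. Closest to our question is the work of Derezi\'nski, Epperly and Meyer~\cite{DEM}. They derive lower bounds for randomized algorithms from polynomial approximation, and determine the number of products with a matrix and its transpose needed for linear systems of given condition number. Algorithms without the adjoint are studied further in~\cite{ChenEtAl}. To our knowledge, the optimal rate with the adjoint has not been determined for general convex sets, even for $f(A)c$ or for linear systems. The usual choice of Hermitian or normal test matrices cannot determine it: our first result is \emph{false} for the class of normal matrices (Example~\ref{ex:square}).

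Several of our tools are borrowed. The reduction of adaptive algorithms by a random rotation is standard~\cite{ChenEtAl,Chewi,Simchowitz}. The difference operators in Section~\ref{sec:lower} come from noncommutative function theory~\cite{KVV}, and their use for lower bounds is in the spirit of~\cite{Nisan}. Our recurrences extend classical semi-iterative methods~\cite{ENV}, and their design by analytic interpolation resembles robust stabilization~\cite{KhargonekarTannenbaum}. Inscribed ellipses govern polynomial approximation in commuting real variables~\cite{Baran,BLM,Lundin}, and Lemma~\ref{lem:duality} was suggested by Lempert's duality for extremal discs~\cite{Lempert}. That the Hermitian part of $A$ can accelerate iterative methods is known from, e.g.,~\cite{Huhtanen,Widlund}. The main new ingredient is the determinant inequality of Lemma~\ref{lem:det}. It limits the total gain from the adjoint over many functions, so that the gain per function tends to zero.

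\section{Preliminaries}

Throughout, $\E,\F\subset\C$ are compact convex sets with more than one point, and $f$ is analytic in a neighborhood of $\E\times\F$. We call $f_y=f(\cdot,y)$, $y\in\F$, the \emph{slices} of $f$. Univariate functions are included as functions that do not depend on $y$. For $\calW(A)\subset\E$ and $\calW(B)\subset\F$, we have
\[
f\{A,B\}(C)=-\frac1{4\pi^2}\oint\!\oint f(x,y)\,(xI-A)^{-1}C\,(yI-B^T)^{-1}\dd y\dd x,
\]
with contours around $\E$ and $\F$. By~\cite{CrouzeixPalencia} and~\cite{CrouzeixKressner}, respectively,
\begin{equation}\label{eq:crouzeix}
\|g(A)\|_2\le(1+\sqrt2)\|g\|_\E,\qquad
\|f\{A,B\}(C)\|_F\le(1+\sqrt2)^2\|f\|_{\E\times\F}\|C\|_F,
\end{equation}
where $g$ is analytic near $\E$ and $\|\cdot\|_\E$ denotes the maximum norm on $\E$.

Let $\Psi$ map $\{|w|>1\}$ conformally onto $\C\setminus\E$, with $\Psi(\infty)=\infty$. This map extends continuously to the unit circle. We set $\Phi=\Psi^{-1}$ and $\E_\rho=\E\cup\{|\Phi|\le\rho\}$. Because $\E$ is convex, $\Psi$ and the Faber polynomials $\omega_j$ of $\E$ satisfy
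\begin{equation}\label{eq:convex}
\re\frac{\Psi(w)-z}{w\Psi'(w)}>0,\qquad |\omega_j(\Psi(w))-w^j|\le1,\qquad |w|>1,\ z\in\E;
\end{equation}
see~\cite{KovariPommerenke}. In particular, $\|\omega_j\|_\E\le2$. A function $g$ analytic near $\E$ has the expansion $\sum_{j\ge0}\hat g_j\omega_j$, where $\hat g_j$ is the $j$th Fourier coefficient of $g\circ\Psi$. It extends analytically to the interior of $\E_\rho$ if and only if $\limsup|\hat g_j|^{1/j}\le1/\rho$.

Let $\Ran$ be the supremum of all $\rho>1$ such that every slice $f_y$ extends analytically to the interior of $\E_\rho$. Let $\Rmer$ be the supremum of all $\rho>1$ such that this holds for every $qf_y$, with a nonzero polynomial $q$ that may depend on $\rho$ but not on $y$. Then $1<\Ran\le\Rmer\le\infty$. The following standard lemma shows that these extensions are uniform in $y$.

\begin{lemma}\label{lem:hartogs}
For $1<\rho<\Ran$, the function $f$ extends analytically to a neighborhood of $\E_\rho\times\F$.
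\end{lemma}
\begin{proof}
The Faber coefficients $\hat f_j(y)$ of the slices are analytic and uniformly bounded near $\F$. Let $u^*$ be the upper semicontinuous regularization of $u=\limsup_j j^{-1}\log|\hat f_j|$. It is subharmonic or identically $-\infty$, and it equals $u$ outside a polar set. We have $u\le-\log\Ran$ on $\F$. A segment from which a polar set has been removed is not thin at any point of the segment, and hence $u^*\le-\log\Ran$ on $\F$. For $\rho<\rho'<\Ran$, Hartogs' lemma now gives $|\hat f_j|\le(\rho')^{-j}$ in a fixed neighborhood of $\F$ for all large $j$. The Faber series provides the extension. See~\cite{Ransford} for the facts from potential theory.
\end{proof}

For unit vectors $c,d$, the error of the tensorized Arnoldi method is at most $2(1+\sqrt2)^2$ times the error of best uniform approximation of $f$ on $\E\times\F$ by polynomials of degree $(k-1,\ell-1)$; see~\cite{Kressner2019} and~\cite[Cor.~6.1]{CrouzeixKressner}. Truncating the Faber series in each variable therefore gives the error bound
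\begin{equation}\label{eq:arnoldi}
\mathcal O(\rho^{-k}+\sigma^{-\ell})
\end{equation}
for every $\rho<\Ran$ and every $\sigma$ below the corresponding radius for the variable $y$. It is classical that $\Ran$ cannot be improved for approximations with columns in $\mathcal K_k(A,c)$, as one sees from diagonal matrices with eigenvalues on $\partial\E$.

We compare this with general algorithms. An algorithm is given $f,\E,\F,B,c,d$. In a \emph{step of block size $b$}, it chooses matrices $V,V'$ with at most $b$ columns each and receives $AV$ and $A^*V'$. Its choices and its output are arbitrary measurable functions of a random seed and the information received so far. Let $\varepsilon_{k,b}$ be the infimum of all $\varepsilon$ for which some algorithm with $k$ such steps returns $Y$ with
\[
\|f\{A,B\}(cd^T)-Y\|_F\le\varepsilon\quad\text{with probability at least }1/2,
\]
for all $A,B$ of any size with $\calW(A)\subset\E$, $\calW(B)\subset\F$, and all unit vectors $c,d$. For fixed $b$, we define the \emph{optimal rate} $\Ropt$ by
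\[
1/\Ropt=\limsup_{k\to\infty}\varepsilon_{k,b}^{1/k}.
\]
By~\eqref{eq:arnoldi}, we have $\Ropt\ge\Ran$. Transposing $f\{A,B\}(cd^T)$ exchanges the roles of $A$ and $B$, so every lower bound below has a counterpart for products with $B$.

By an \emph{ellipse} we mean a filled ellipse, a disc, or a segment. For $\xi\notin\E$, let
\[
\Rell(\xi)=\inf\big\{|\Phi_\calE(\xi)|:\ \calE\subset\E\text{ is an ellipse}\big\},
\]
where $\Phi_\calE=\Psi_\calE^{-1}$ is the conformal map of $\calE$. Let $\mathcal Z$ be the compact set of all Laurent polynomials $z(w)=z_1w+z_0+z_{-1}/w$ that map the unit circle into $\E$. Then
\begin{equation}\label{eq:rell}
\Rell(\xi)=\min\{\rho>1:\ z(\rho)=\xi\text{ for some }z\in\mathcal Z\}.
\end{equation}
Indeed, $\mathcal Z$ contains $\Psi_\calE(e^{\ii t}w)$ for all ellipses $\calE\subset\E$ and all real $t$. Conversely, if $z\in\mathcal Z$ and $z(\rho)=\xi$, then $z$ traces the boundary of an ellipse $\calE\subset\E$ with $|\Phi_\calE(\xi)|=\rho\min\{1,|z_1/z_{-1}|\}\le\rho$. The infimum is attained by compactness. If $\E$ is not an ellipse, the maximum principle for $\log|\Phi_\calE/\Phi|$ therefore gives $\Rell(\xi)>|\Phi(\xi)|$.

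\section{Algorithm}

We first show how the adjoint helps with poles. We call a triple of polynomials $(\alpha,\beta,\gamma)$ \emph{stable} if $\beta(0)=\gamma(0)=0$ and
\begin{equation}\label{eq:stable}
\re\big(\alpha(\zeta)+\beta(\zeta)z+\gamma(\zeta)\bar z\big)>0,\qquad|\zeta|\le1,\ z\in\E.
\end{equation}
By compactness, there are $\kappa>0$ and $\theta<1$ such that the left-hand side is at least $\kappa$ for $|\zeta|\le1/\theta$. Consider
\[
\mathcal L(\zeta)=\alpha(\zeta)I+\beta(\zeta)A+\gamma(\zeta)A^*,\qquad \calW(A)\subset\E.
\]
For a unit vector $u$, the number $\re u^*\mathcal L(\zeta)u$ is the left-hand side of~\eqref{eq:stable} at $z=u^*Au$. Hence $\|\mathcal L(\zeta)^{-1}\|_2\le1/\kappa$ for $|\zeta|\le1/\theta$, and Cauchy's estimate gives
\begin{equation}\label{eq:decay}
v(\zeta):=\mathcal L(\zeta)^{-1}c=\sum_{j\ge0}v_j\zeta^j,\qquad\|v_j\|_2\le\kappa^{-1}\theta^j\|c\|_2.
\end{equation}
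Algorithm~\ref{alg} computes these vectors from the coefficients $\alpha_i,\beta_i,\gamma_i$ of the triple. Each iteration is one step of block size $1$, and the length of the recurrence is bounded by the degree of the triple.

\begin{algorithm}
\caption{Recurrence with $A$ and $A^*$ for a stable triple $(\alpha,\beta,\gamma)$}\label{alg}
\begin{algorithmic}[1]
\State Set $v_0=c/\alpha_0$.
\For{$j=1,\ldots,k$}
\State Compute $Av_{j-1}$ and $A^*v_{j-1}$.
\State Set $v_j=-\alpha_0^{-1}\sum_{i=1}^j\big(\alpha_iv_{j-i}+\beta_iAv_{j-i}+\gamma_iA^*v_{j-i}\big)$.
\EndFor
\State Return $v^{(k)}(\zeta)=\sum_{j=0}^kv_j\zeta^j$.
\end{algorithmic}
\end{algorithm}

If $\gamma(\zeta_0)=0$ and $\alpha(\zeta_0)+\xi\beta(\zeta_0)=0$ for some $|\zeta_0|<1$, then $\mathcal L(\zeta_0)=-\beta(\zeta_0)(\xi I-A)$. In this case
\begin{equation}\label{eq:solve}
(\xi I-A)^{-1}c=-\beta(\zeta_0)v^{(k)}(\zeta_0)+\mathcal O(|\zeta_0|^k\|c\|_2),
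\end{equation}
uniformly in $A$. Finding such a triple is a linear feasibility problem that does not involve $A$. The next lemma describes the obstruction to its solvability. As usual, $H^p$ denotes the Hardy space of the unit disc, and the disc algebra consists of the analytic functions that are continuous on the closed disc.

\begin{lemma}\label{lem:duality}
Let $s$ be a polynomial of degree $r\ge1$ with all zeros in $0<|\zeta|<1$. Let $\xi(\zeta)$ be a function such that $\zeta\xi(\zeta)$ belongs to the disc algebra. Then at least one of the following holds.
\begin{enumerate}
\item[(a)] There is a stable triple such that $\gamma$ and $\alpha+\xi\beta$ vanish at the zeros of $s$, counted with multiplicity.
\item[(b)] There are trigonometric polynomials $t_0\ge0$, $t_0\not\equiv0$, and $t_1$, of degrees at most $r-1$ and $r$, such that $t_1/t_0$ maps the unit circle into $\E$ and $(t_1-\xi t_0)/|s|^2\in H^\infty$.
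\end{enumerate}
\end{lemma}
\begin{proof}
Consider the complex vector space of functions
\begin{equation}\label{eq:space}
(\zeta,z)\mapsto s(\zeta)p_1(\zeta)+\zeta p_2(\zeta)\big(z-\xi(\zeta)\big)+\zeta s(\zeta)p_3(\zeta)\bar z
\end{equation}
on $\{|\zeta|=1\}\times\E$, with polynomials $p_1,p_2,p_3$. Suppose that one of them has a strictly positive real part. Write $\zeta\xi=h+s\chi$, with a polynomial $h$ and $\chi$ in the disc algebra, and replace $\chi$ by a sufficiently close polynomial. The function then takes the form $\alpha+\beta z+\gamma\bar z$, with polynomials that satisfy the interpolation conditions. The minimum principle gives~\eqref{eq:stable}, and (a) holds.

Otherwise, the Hahn--Banach theorem yields a probability measure $\mu$ that annihilates the real parts of all functions~\eqref{eq:space}, and hence these functions themselves. By approximation, $\mu$ annihilates $s$ times the disc algebra. It therefore also annihilates $\zeta spz$ for every polynomial $p$. On the circle, $\zeta^r|s|^2$ is a polynomial multiple of $s$. Thus
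\[
\int\zeta^j|s|^2\dd\mu=0\quad(j\ge r),\qquad
\int\zeta^j|s|^2z\dd\mu=\int\zeta^j|s|^2\bar z\dd\mu=0\quad(j\ge r+1).
\]
These relations and their conjugates show that the marginals of $|s|^2\mu$ and $z|s|^2\mu$ on the circle have densities $t_0$ and $t_1$ of the stated form. The quotient $t_1/t_0$ is the conditional mean of $z$ given $\zeta$, and so it lies in $\E$. Finally, $\int\zeta^j(z-\xi)\dd\mu=0$ for $j\ge1$ says that the Fourier coefficients of $(t_1-\xi t_0)/|s|^2$ with negative index vanish.
\end{proof}

\begin{lemma}\label{lem:onepole}
Let $\Xi\subset\C\setminus\E$ be compact, and let $1<\rho<\Rell(\xi)$ for all $\xi\in\Xi$. For every $\xi$ in a neighborhood of $\Xi$, Algorithm~\ref{alg} with a suitable triple approximates $(\xi I-A)^{-1}c$ with error $\mathcal O(\rho^{-k}\|c\|_2)$. The bound is uniform in $\xi$ and in $A$ with $\calW(A)\subset\E$.
\end{lemma}
\begin{proof}
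For $\xi\in\Xi$, apply Lemma~\ref{lem:duality} to the constant function $\xi$ and $s(\zeta)=\zeta-\zeta_0$, where $\zeta_0=1/\rho$. In case (b), $t_0$ is constant and $z=t_1/t_0\in\mathcal Z$. The rational function
\[
\frac{\zeta\,(z(\zeta)-\xi)}{(\zeta-\zeta_0)(1-\zeta_0\zeta)}
\]
then lies in $H^\infty$, which forces $z(1/\rho)=\xi$. Since $z(1/w)$ also belongs to $\mathcal Z$, this contradicts~\eqref{eq:rell}. Hence (a) holds and~\eqref{eq:solve} applies. For $\xi'$ close to $\xi$, we add the constant $(\xi-\xi')\beta(\zeta_0)$ to $\alpha$, which at most halves $\kappa$. Compactness of $\Xi$ completes the proof.
\end{proof}

For several poles, a single recurrence has to serve all of them. This is possible when $\Psi$ is not rational. The latter holds, for example, if $\E$ has interior points and $\partial\E$ contains a segment, because a rational function that maps an arc of the circle into a line maps the whole circle into that line.

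\begin{lemma}\label{lem:poles}
If $\Psi$ is not rational and $\Ran<\Rmer$, then $\Ropt>\Ran$ for every $b\ge1$.
\end{lemma}
\begin{proof}
Write $R=\Ran$ and fix $R<R_2<\Rmer$. Choose $q$ such that all $qf_y$ are analytic in the interior of $\E_{R_2}$. After removing unnecessary factors, its zeros $\xi_j$, with multiplicities $\nu_j$, satisfy $R\le|\Phi(\xi_j)|<R_1$ for some $R_1<R_2$. There is at least one zero. By Lemma~\ref{lem:hartogs}, $qf$ is analytic near $\E_{R_1}\times\F$.

We apply Lemma~\ref{lem:duality} to $\xi(\zeta)=\Psi(1/\zeta)$ and $s(\zeta)=\prod_j(\zeta-\zeta_j)^{\nu_j}$, where $\zeta_j=1/\Phi(\xi_j)$. To exclude (b), let $\chi(\zeta)=-\zeta/\Psi'(1/\zeta)$. By~\eqref{eq:convex}, $\re(\chi\cdot(z-\xi))$ is a positive harmonic function in the disc for every $z\in\E$. Since $\E$ is not a segment, it contains a closed disc, with center $z_*$ and radius $r_*$, say. It follows that $r_*|\chi|\le\re(\chi\cdot(z_*-\xi))$, and hence $\chi\in H^1$. In case (b), the function
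\[
G=\chi\cdot(t_1/t_0-\xi)\,t_0/|s|^2
\]
belongs to $H^1$, vanishes at $0$, and has a nonnegative real part on the circle. Thus $G=0$, and $\xi=t_1/t_0$ is rational, contrary to the assumption.

We therefore have a triple as in (a). If Algorithm~\ref{alg} is started with a vector $u$, then
\[
(\xi(\zeta)I-A)^{-1}u=-\beta(\zeta)v(\zeta)+\mathcal O\big((\zeta-\zeta_j)^{\nu_j}\big),\qquad\zeta\to\zeta_j.
\]
Because $\xi'(\zeta_j)\ne0$, each vector $(\xi_jI-A)^{-i}u$ with $1\le i\le\nu_j$ is a fixed linear combination of $v$ and its derivatives at $\zeta_j$. By~\eqref{eq:decay}, $k_2$ iterations approximate all these vectors with error $\mathcal O((\theta_1/R)^{k_2}\|u\|_2)$ for some $\theta_1<1$.

Now split $k=k_1+k_2$ and let $\omega=\omega_{k_1}$. By~\eqref{eq:convex}, we have $|\omega|\ge|\Phi|^{k_1}-1$ outside $\E$. Let $p(\cdot,y)$ interpolate $f_y$ at the zeros of $\omega$. Moving the contour in Hermite's remainder formula to $\partial\E_{R_1}$ gives
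\[
f(x,y)=p(x,y)+\omega(x)\sum_j\sum_{i=1}^{\nu_j}\frac{\lambda_{ji}(y)}{(\xi_j-x)^i}
+\frac{\omega(x)}{2\pi\ii}\oint_{\partial\E_{R_1}}\frac{f(t,y)\dd t}{\omega(t)(t-x)}.
\]
The last term is $\mathcal O(R_1^{-k_1})$ on $\E\times\F$. The $\lambda_{ji}$ are, up to sign, Laurent coefficients of $f_y/\omega$ at $\xi_j$. Integration over small circles shows that $\|\lambda_{ji}\|_\F=\mathcal O(\rho^{-k_1})$ for every $\rho<R$.

In $k_1$ steps we compute $p\{A,B\}(cd^T)$ and $u=\omega(A)c$. The remaining $k_2$ steps are spent on Algorithm~\ref{alg}, started with $u$. By~\eqref{eq:crouzeix}, the total error is
\[
\mathcal O\big(R_1^{-k_1}+\rho^{-k_1}(\theta_1/R)^{k_2}\big).
\]
Choose $k_1=\lceil\tau k\rceil$ with $\tau<1$ and $R_1^\tau>R$, and then $\rho$ sufficiently close to $R$. Both terms then decay at a rate larger than $R$.
\end{proof}

\section{Lower bounds and optimal convergence rates}\label{sec:lower}

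In this section, we first replace algorithms by noncommutative polynomials. We then bound determinants of expansion coefficients in terms of the approximation error, and finally translate this bound into meromorphic continuation.

Let $\calP$ be the space of polynomials in two noncommuting symbols $\x$ and $\x^*$. We write $P(A)$ and $P(z)$ for the values of $P\in\calP$ at $(A,A^*)$ and $(z,\bar z)$. Ordinary polynomials are identified with polynomials in $\x$. A \emph{test pair} consists of a matrix $A_0$ with $\calW(A_0)\subset\E$ and a unit vector $c_0$. The following version of the random rotation argument is proved in the appendix.

\begin{lemma}\label{lem:rotation}
For every test pair $(A_0,c_0)$ and all $N,r\ge1$, there is a random test pair $(A,c)$ with the following property. Consider any algorithm that is given $c$, performs at most $N$ products with $A$ or $A^*$, and returns vectors $x_1,\ldots,x_r$. With probability at least $9/10$, there are subspaces $\operatorname{span}\{1\}=\calT_0\subset\calT_1\subset\cdots$ of $\calP$, one for each step, and $P_1,\ldots,P_r$ in the last of them, such that
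\begin{enumerate}
\item[(a)] $\calT_t$ arises from $\calT_{t-1}$ by adjoining one element of $\x\calT_{t-1}$ for each product with $A$ in step $t$, and one element of $\x^*\calT_{t-1}$ for each product with $A^*$;
\item[(b)] $\|P_i(A_0)c_0-g(A_0)c_0\|_2\le2\|x_i-g(A)c\|_2$ for all $i$ and all $g$ analytic near $\E$.
\end{enumerate}
\end{lemma}

For $z\in\C$, we define a linear operator $\Delta_z$ on $\calP$ by
\begin{equation}\label{eq:delta}
\Delta_z1=0,\qquad\Delta_z(\x P)=P+z\Delta_zP,\qquad\Delta_z(\x^*P)=\bar z\Delta_zP.
\end{equation}
For an ordinary polynomial $g$, this is the divided difference $\Delta_zg=g[\,\cdot\,,z]$. A \emph{chain of length $k$} is a sequence of finite-dimensional subspaces $\calS_0\subset\cdots\subset\calS_k$ of $\calP$ such that
\begin{equation}\label{eq:chain}
\Delta_z\calS_t\subset\calS_{t-1}\quad\text{for all }z\in\C\text{ and }t\le k,
\end{equation}
where $\calS_t=\{0\}$ for $t<0$. Its \emph{dimension} is $\dim\calS_k$, and its \emph{degree} is the largest degree in $\calS_k$. By~\eqref{eq:delta}, the spaces $\calT_t$ form a chain.

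For $B=\diag(y_1,\ldots,y_r)$ and $d=r^{-1/2}(1,\ldots,1)^T$, the columns of $f\{A,B\}(cd^T)$ are $r^{-1/2}f_{y_i}(A)c$. Lemma~\ref{lem:rotation} thus has the following consequence. If $\varepsilon>\varepsilon_{k,b}$, then for every test pair and all $y_1,\ldots,y_r\in\F$ there is a chain of length $k$, dimension at most $2bk+1$ and degree at most $k$, with elements $P_i\in\calS_k$ satisfying
\begin{equation}\label{eq:reduction}
\|P_i(A_0)c_0-f_{y_i}(A_0)c_0\|_2\le2\sqrt r\,\varepsilon,\qquad i=1,\ldots,r.
\end{equation}

For the next three lemmas, we assume that $\E$ has an interior point $z_*$. We fix a smaller copy $\E'=z_*+\vartheta(\E-z_*)$, $0<\vartheta<1$, and $\eta>0$ such that $\E$ contains all points at distance at most $\eta$ from $\E'$. Let $\Gamma=\partial\E'$ have length $2\pi\lambda$, and let $\phi$ be the map $\Phi$ for the set $\E'$. For a parameter $0<\delta\le\min\{\lambda,\eta/2\}$, we set $K=\lambda/\delta\ge1$.

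Let $z_0,z_1,\ldots$ be independent and uniformly distributed on $\Gamma$ with respect to arc length, and let $\langle\cdot\rangle$ denote expectation. We define a Hilbert seminorm on $\calP$ by the finite sum
\[
\tn{P}^2=\sum_{i\ge0}\delta^{2i}\big\langle|\mu_i(P)|^2\big\rangle,\qquad
\mu_i(P)=(\Delta_{z_1}\cdots\Delta_{z_i}P)(z_0).
\]
By construction,
\begin{equation}\label{eq:selfsimilar}
\tn{P}^2=\big\langle|P(z_0)|^2\big\rangle+\delta^2\big\langle\tn{\Delta_{z_0}P}^2\big\rangle.
\end{equation}
For an ordinary polynomial, $\mu_i(g)=g[z_0,\ldots,z_i]$. The Hermite--Genocchi formula and Cauchy's estimate bound its modulus by $\eta^{-i}\|g\|_\E$, and hence
\begin{equation}\label{eq:continuity}
\tn{g}\le2\|g\|_\E.
\end{equation}
A direct sum of bidiagonal matrices controls this seminorm.

\begin{lemma}\label{lem:bidiagonal}
For every $D\ge1$ there is a test pair $(A_D,c_D)$ such that
\[
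\tn{P}\le\sqrt{2D+1}\,e^{D\delta/\eta}\,\|P(A_D)c_D\|_2
\]
holds for all $P\in\calP$ of degree at most $D$.
\end{lemma}
\begin{proof}
Let $e_0,\ldots,e_D$ be the unit vectors of $\C^{D+1}$. Let $Z$ be the lower bidiagonal matrix with diagonal $z_0,\ldots,z_D$ and all subdiagonal entries equal to $\tau\in[-\eta,\eta]$. Then $\calW(Z)\subset\E$. The entries $h_i(P)=e_i^TP(Z)e_0$ are polynomials in $\tau$ of degree at most $D$. With $h_{-1}=h_{D+1}=0$, they satisfy
\[
h_i(\x P)=z_ih_i(P)+\tau h_{i-1}(P),\qquad h_i(\x^*P)=\bar z_ih_i(P)+\tau h_{i+1}(P).
\]
With $\mu_{-1}=0$, definition~\eqref{eq:delta} gives $\mu_i(\x P)=z_i\mu_i(P)+\mu_{i-1}(P)$ and $\mu_i(\x^*P)=\bar z_i\mu_i(P)$. By induction on the degree, $h_i(P)=\mu_i(P)\tau^i+\mathcal O(\tau^{i+1})$.

Let $\tau$ be independent of the $z_j$ and have the arcsine distribution on $[-\eta,\eta]$. The Chebyshev polynomial of degree $j$ has modulus at most $e^{j|t|}$ at $t\in\C$. We expand $h_i(P)$ in Chebyshev polynomials of $\tau/\eta$. Cauchy's estimate and the Cauchy--Schwarz inequality then give
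\[
\delta^{2i}\big\langle|\mu_i(P)|^2\big\rangle\le\Big\langle\max_{\tau\in\C,\,|\tau|=\delta}|h_i(P)|^2\Big\rangle\le(2D+1)e^{2D\delta/\eta}\big\langle|h_i(P)|^2\big\rangle.
\]
Since $\mu_i(P)=0$ for $i>D$, summation yields $\tn P^2\le(2D+1)e^{2D\delta/\eta}\langle\|P(Z)e_0\|_2^2\rangle$.

The quadratic forms $P\mapsto\|P(Z)e_0\|_2^2$ on polynomials of degree at most $D$ form a compact subset of a finite-dimensional space. By Carath\'eodory's theorem, their mean is a finite convex combination, with matrices $Z_j$ and weights $p_j$. We take $A_D=\bigoplus_jZ_j$ and $c_D=\bigoplus_j\sqrt{p_j}\,e_0$.
\end{proof}

For $g$ analytic near $\E$, let $\err_D(g)$ be the error of best uniform approximation on $\E$ by polynomials of degree at most $D$, and let
\[
a_j(g)=\frac1{2\pi\ii}\oint_\Gamma g(z)\phi(z)^{-j-1}\dd z,\qquad j\ge0.
\]
The following inequality is the core of the argument. The dimension $N$ of the chain, which accounts for the products with $A^*$, enters only through $N/r$.

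\begin{lemma}\label{lem:det}
Consider a chain of length $k$, dimension at most $N$ and degree at most $D$. Let $g_1,\ldots,g_r$ be analytic near $\E$, and suppose that there are $P_i\in\calS_k$ with
\[
\|P_i(A_D)c_D-g_i(A_D)c_D\|_2\le\varepsilon,\qquad\err_D(g_i)\le\varepsilon,\qquad i=1,\ldots,r.
\]
Then, for all integers $n_1,\ldots,n_r\ge0$ and $J\ge1$,
\[
\Big|\det\big[a_{k+n_i+j}(g_i)\big]_{i,j=1}^r\Big|^{1/r}\le6\lambda\sqrt{2D+1}\,e^{D\delta/\eta}\,K^{2+k/J+JN/r}\,\varepsilon.
\]
\end{lemma}
\begin{proof}
\emph{Shift operators.} Set $T_0g=g$ and
\[
T_ng=\frac1{2\pi\ii}\oint_\Gamma\phi(z)^{-n}g[\,\cdot\,,z]\dd z,\qquad n\ge1.
\]
These operators map polynomials to polynomials. For $g(x)=1/(\xi-x)$ with $\xi\notin\E'$, Cauchy's formula in the exterior of $\Gamma$ gives
\begin{equation}\label{eq:kernel}
T_ng=\phi(\xi)^{-n}g,\qquad a_j(g)=\phi(\xi)^{-j-1}.
\end{equation}
Every polynomial is a Cauchy integral of such functions. Hence $T_nT_{n'}=T_{n+n'}$ and $a_j(T_ng)=a_{j+n}(g)$ on polynomials.

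For an ordinary polynomial $g$, let $d_t(g)=\min_{P\in\calS_t}\tn{g-P}$. If $P\in\calS_t$, then $P'=\frac1{2\pi\ii}\oint_\Gamma\phi(z)^{-n}\Delta_zP\dd z$ belongs to $\calS_{t-1}$ by~\eqref{eq:chain}. Using $|\phi|=1$ on $\Gamma$ and~\eqref{eq:selfsimilar}, we obtain
\[
\tn{T_ng-P'}\le\lambda\big\langle\tn{\Delta_{z_0}(g-P)}\big\rangle\le K\tn{g-P}.
\]
Thus $d_{t-1}(T_ng)\le Kd_t(g)$ for all $n\ge1$ and $t\le k$. We use this bound $n$ times with $T_1$, or once with $T_n$ together with $d_t\le d_{t-1}$. This gives
\begin{equation}\label{eq:twobounds}
d_{t-n}(T_ng)\le K^nd_t(g),\qquad d_t(T_ng)\le Kd_t(g).
\end{equation}

\emph{Volumes.} For ordinary polynomials $\mathbf g=(g_1,\ldots,g_r)$, let $V_t(\mathbf g)$ be the square root of their Gram determinant in the Hilbert seminorm $d_t$. We claim that
\begin{equation}\label{eq:volume}
V_{t-n}(T_n\mathbf g)\le K^{r+n\nu}V_t(\mathbf g),\qquad\nu=\dim\calS_t-\dim\calS_{t-n}.
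\end{equation}
For $u\in\C^r$, put $g=\sum_iu_ig_i$, and consider the Hermitian forms $Q_1(u)=d_t(g)^2$ and $Q_2(u)=d_{t-n}(T_ng)^2$. The first inequality in~\eqref{eq:twobounds} gives $Q_2\le K^{2n}Q_1$. In particular,~\eqref{eq:volume} holds if $Q_1$ is singular.

Suppose that $Q_1$ is nonsingular. After factoring out the null vectors of $\tn{\cdot}$, the orthogonal complement of $\calS_{t-n}$ in $\calS_t$ has dimension at most $\nu$. If $g$ is orthogonal to this complement, then $d_{t-n}(g)=d_t(g)$. By the second inequality in~\eqref{eq:twobounds}, we therefore have $Q_2\le K^2Q_1$ on a subspace of codimension at most $\nu$. By the min-max principle, all but $\nu$ eigenvalues of $Q_2$ relative to $Q_1$ are at most $K^2$, and the others are at most $K^{2n}$. This proves~\eqref{eq:volume}.

We descend from $t=k$ to $t=-1$ in at most $k/J+1$ stages of length at most $J$. The numbers $\nu$ sum to at most $N$. By Hadamard's inequality,
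\[
V_{-1}(T_{k+1}\mathbf g)\le K^{r(k/J+1)+JN}\prod_{i=1}^rd_k(g_i).
\]
By~\eqref{eq:selfsimilar}, we have $|a_j(g)|\le\lambda\tn g=\lambda d_{-1}(g)$. Applying the functionals $a_0,\ldots,a_{r-1}$ to $T_{k+1}\mathbf g$ thus gives $|\det[a_{k+j}(g_i)]|\le\lambda^rV_{-1}(T_{k+1}\mathbf g)$. We replace $g_i$ by $T_{n_i}g_i$ and use~\eqref{eq:twobounds} once more, to arrive at
\begin{equation}\label{eq:detpoly}
\big|\det[a_{k+n_i+j}(g_i)]\big|^{1/r}\le\lambda K^{2+k/J+JN/r}\max_id_k(g_i)
\end{equation}
for ordinary polynomials of any degree.

\emph{Analytic functions.} Let $g_i$ now be as in the lemma. Choose polynomials $p_i$ of degree at most $D$ with $\|g_i-p_i\|_\E\le\varepsilon$. Lemma~\ref{lem:bidiagonal} and~\eqref{eq:crouzeix} give
\[
d_k(p_i)\le\tn{p_i-P_i}\le4\sqrt{2D+1}\,e^{D\delta/\eta}\varepsilon.
\]
If polynomials $\tilde g_i$ tend to $g_i$ uniformly on $\E$, then $\limsup d_k(\tilde g_i)\le d_k(p_i)+2\varepsilon$ by~\eqref{eq:continuity}. Passing to the limit in~\eqref{eq:detpoly} completes the proof.
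\end{proof}

We recall a theorem of Hadamard~\cite{Hadamard}; see also~\cite{Suetin}. Let $\sum_ja_jw^j$ have a positive radius of convergence. Let $\varrho_i\in(0,\infty]$ be the radius of the largest disc around $0$ to which it extends meromorphically with at most $i$ poles, counted with multiplicity. Then
\begin{equation}\label{eq:hadamard}
\limsup_{k\to\infty}\big|\det[a_{k+i+j}]_{i,j=0}^{r-1}\big|^{1/k}=\frac1{\varrho_0\varrho_1\cdots\varrho_{r-1}}.
\end{equation}

\begin{lemma}\label{lem:mero}
Let $\E$ have interior points, let $1<\rho_0<\rho$, and let $L\ge1$ be an integer. There is an integer $r=r(\E,\rho_0,\rho,L)$ with the following property. Let $g$ be analytic near $\E$, with $\err_{Lk}(g)=\mathcal O(\rho^{-k})$. Suppose that for some $C$, all large $k$ and every test pair, there is a chain of length $k$, with dimension and degree at most $Lk$, such that
\[
\min_{P\in\calS_k}\|P(A_0)c_0-g(A_0)c_0\|_2\le C\rho^{-k}.
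\]
Then $g$ extends meromorphically to the interior of $\E_{\rho_0}$ with fewer than $r$ poles.
\end{lemma}
\begin{proof}
Fix $\rho_0<\rho_1<\rho$. Take $\vartheta$ so close to $1$ that $\E_{\rho_0}$ lies in the interior of $\E'_{\rho_1}$. Choose first $\delta$, then $J$, and then $r$, such that
\[
\rho^{-1}e^{L\delta/\eta}K^{1/J+JL/r}<\rho_1^{-1}.
\]
These choices do not depend on $g$. We apply Lemma~\ref{lem:det} with $N=D=Lk$, $g_i=g$ and $n_i=i-1$. It shows that the left-hand side of~\eqref{eq:hadamard}, for $a_j=a_j(g)$, is smaller than $\rho_1^{-r}$. Hence $\varrho_{r-1}>\rho_1$.

With $\psi=\phi^{-1}$, the $a_j(g)$ are the Laurent coefficients of nonnegative index of $g(\psi(w))\psi'(w)$ in an annulus just outside the unit circle. The remaining part of the Laurent series is analytic in $|w|>1$, where $\psi'$ has no zeros. Thus $g$ extends meromorphically to the interior of $\E'_{\rho_1}$ with at most $r-1$ poles.
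\end{proof}

\begin{theorem}\label{thm:main}
Let $\E,\F$ be compact convex sets with more than one point, and let $f$ be analytic near $\E\times\F$. For every fixed block size $b\ge1$,
\[
\Ran\le\Ropt\le\Rmer.
\]
Moreover:
\begin{enumerate}
\item[(a)] If $\E$ is an ellipse, then $\Ropt=\Ran$.
\item[(b)] If $\Psi$ is not rational, then $\Ropt=\Ran$ holds if and only if $\Rmer=\Ran$.
\end{enumerate}
\end{theorem}
\begin{proof}
We start with (a). Let $\calE\subset\E$ be an ellipse, and let $g$ be a slice of $f$. By Carath\'eodory's theorem, there is a test pair with diagonal $A_0$ such that
\[
\|P(A_0)c_0-g(A_0)c_0\|_2^2=\frac1{2\pi}\int_0^{2\pi}\big|(P-g)(\Psi_\calE(e^{\ii t}))\big|^2\dd t
\]
for all $P\in\calP$ of degree at most $k$. Here $P(\Psi_\calE(e^{\ii t}))$ is a trigonometric polynomial of degree at most $k$. By~\eqref{eq:reduction}, the Faber coefficients of $g$ with respect to $\calE$ therefore satisfy
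\begin{equation}\label{eq:ellipsebound}
|\hat g^{\,\calE}_{k+1}|\le2\varepsilon_{k,b}\qquad\text{for all }k\text{ and }b.
\end{equation}
Taking $\calE=\E$ and varying the slice proves (a). This covers the case in which $\E$ has no interior points.

Now let $\E$ have interior points, and let $1<\rho_0<\rho<\Ropt$. Choose $L\ge2b+1$ with $\Ran^L>\rho$. By~\eqref{eq:reduction}, every finite linear combination of slices satisfies the assumptions of Lemma~\ref{lem:mero}. All these combinations are thus meromorphic in the interior of $\E_{\rho_0}$, with a common bound on the number of poles. Let $g_0$ be one with the largest number of poles, and let the polynomial $q$ have exactly these poles as its zeros. For any slice $f_y$ and all but finitely many $t$, the order of the pole of $g_0+tf_y$ at each point is the larger of the orders for $g_0$ and $f_y$. By maximality, $qf_y$ has no poles. Hence $\Rmer\ge\rho_0$, which proves $\Ropt\le\Rmer$. Part (b) follows from this inequality and Lemma~\ref{lem:poles}.
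\end{proof}

For linear systems, we obtain the exact rate on every convex set.

\begin{theorem}\label{thm:pole}
Let $f(x,y)=1/(\xi-x)$ with $\xi\notin\E$. For any sequence of block sizes $b_k\ge1$,
\[
\lim_{k\to\infty}\varepsilon_{k,b_k}^{1/k}=1/\Rell(\xi).
\]
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:onepole}. For the lower bound, we use~\eqref{eq:ellipsebound} with an ellipse that attains $\Rell(\xi)$. For $g(x)=1/(\xi-x)$ and $w=\Phi_\calE(\xi)$, we have $\hat g^{\,\calE}_j=w^{-j-1}/\Psi_\calE'(w)$.
\end{proof}

\begin{example}\label{ex:square}
Let $\E=[-1,1]+\ii[-1,1]$ and $\xi=(1+h)(1+\ii)$, with $h>0$ small. The exterior angle at the corner is $3\pi/2$, and so $\log|\Phi(\xi)|\asymp h^{2/3}$.

Every $z\in\mathcal Z$ has the form $z^{(1)}+\ii z^{(2)}$, where $z^{(1)},z^{(2)}$ are Laurent polynomials of degree one that map the circle into $[-1,1]$. The values of such polynomials at $\rho$ fill the Bernstein ellipse $\mathcal B_\rho$, with semi-axes $(\rho\pm\rho^{-1})/2$. By~\eqref{eq:rell}, $\Rell(\xi)$ is the smallest $\rho$ with $\xi\in\mathcal B_\rho+\ii\mathcal B_\rho$. Evaluating the support function along the diagonal gives
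\[
\Rell(\xi)^2+\Rell(\xi)^{-2}=2(1+h)^2,\qquad\log\Rell(\xi)\sim h^{1/2}.
\]
Asymptotically, the adjoint thus reduces the number of steps per digit of $(\xi I-A)^{-1}c$ from order $h^{-2/3}$ to order $h^{-1/2}$. For $g(z)=\sqrt{\xi-z}$, on the other hand, Theorem~\ref{thm:main} gives $\Ropt=|\Phi(\xi)|$, and the order $h^{-2/3}$ cannot be improved.

The last conclusion fails for normal matrices. For $\rho<\Rell(\xi)$, the function $g(s+\ii t)$ is analytic near $\mathcal B_\rho\times\mathcal B_\rho$. It is therefore approximated on $[-1,1]^2$, with error $\mathcal O(\rho^{-k})$, by a polynomial $\sum_{i,j\le k}p_{ij}s^it^j$. If $A=H_1+\ii H_2$ with commuting Hermitian $H_1,H_2$, then $\sum_iH_1^i\sum_jp_{ij}H_2^jc$ approximates $g(A)c$ with the same error. Horner's rule evaluates it in $2k$ steps, so order $h^{-1/2}$ steps per digit suffice. Nonnormal matrices can thus be more expensive than normal ones by an arbitrarily large factor, although the norm bounds~\eqref{eq:crouzeix} for the two classes differ only by a constant.
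\end{example}

\section{Application to matrix equations and Fr\'echet derivatives}

For the matrix equations considered in~\cite{Kressner2019}, the poles of the slices move with $y$. This rules out the exceptional case of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:equations}
Let $f=h/p$, where $h$ is entire and has no zeros. Suppose that the polynomial $p(x,y)$ has no zeros on $\E\times\F$ and no nonconstant factor that depends on $x$ alone. Then $\Ropt=\Ran$ for every fixed $b$.
\end{corollary}
\begin{proof}
Suppose that $\Ran<\rho<\Rmer$, with a corresponding polynomial $q$. For some $y_0\in\F$, the polynomial $p(\cdot,y_0)$ has a zero in the interior of $\E_\rho$. By Hurwitz's theorem, so does $p(\cdot,y)$ for all $y\in\F$ near $y_0$. All these zeros are zeros of $q$. One of them, $x_0$, occurs for infinitely many $y$, and so $x-x_0$ divides $p$. This contradiction shows that $\Ran=\Rmer$.
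\end{proof}

The corollary covers Sylvester and Stein equations. It also covers the function $-\exp(t_s(x+y))/(x+y)$, which defines Gramians on a time interval $[t_s,\infty)$.

The lower bounds persist for Gramians and Lyapunov equations, where $B=\bar A$ is not known, $d=\bar c$ and $\F=\{\bar z:z\in\E\}$. To see this, take $A=A_1\oplus\bar B_1$ and $c=(c_1\oplus\bar d_1)/\sqrt2$. The $(1,2)$ block of $f\{A,\bar A\}(cc^*)$ is then $\frac12f\{A_1,B_1\}(c_1d_1^T)$.

For Sylvester equations, we can replace the upper limit by a limit and locate the block size at which the rate changes.

\begin{theorem}\label{thm:sylvester}
Let $f(x,y)=1/(x+y)$ and $\E\cap(-\F)=\emptyset$. Set
\[
R=\min_{y\in\F}|\Phi(-y)|,\qquad R_*=\min_{y\in\F}\Rell(-y).
\]
For block sizes $b_k\ge1$, it holds that
\[
\lim_{k\to\infty}\varepsilon_{k,b_k}^{1/k}=
\begin{cases}1/R&\text{if }b_k/k\to0,\\ 1/R_*&\text{if }b_k/k\to\infty.\end{cases}
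\]
Here $R=\Ran$, and $R_*>R$ unless $\E$ is an ellipse.
\end{theorem}
\begin{proof}
The minimum defining $R_*$ is attained by~\eqref{eq:rell} and compactness, which gives the last statement. By~\eqref{eq:ellipsebound}, the lower limit is at least $1/R_*$ for all block sizes. By~\eqref{eq:arnoldi}, the upper limit is at most $1/R$. This settles the case of a segment, so we may assume that $\E$ has interior points.

Let $b_k/k\to0$, and suppose that $\varepsilon_{k,b_k}<\rho^{-k}$ for some $\rho>R$ and infinitely many $k$. Choose $\E'$ close to $\E$ and a short segment $\Sigma\subset-\F$ such that $\rho_1:=\max_\Sigma|\phi|<\rho$. Let $\xi_1,\ldots,\xi_r$ be equally spaced points of $\Sigma$, including its endpoints, where $r=\lceil\sqrt{kb_k}\,\rceil$. Up to sign, the functions $g_i(x)=1/(\xi_i-x)$ are slices of $f$. By~\eqref{eq:kernel} and Vandermonde's formula,
\[
\big|\det[a_{k+j}(g_i)]\big|=\prod_i|\phi(\xi_i)|^{-k-2}\prod_{i<j}\Big|\frac1{\phi(\xi_i)}-\frac1{\phi(\xi_j)}\Big|\ge\rho_1^{-r(k+2)}e^{-Cr^2},
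\]
with $C$ independent of $k$. Here we used that $1/\phi$ is bi-Lipschitz on $\Sigma$ and that $\prod_{i<j}\frac{j-i}r=\prod_{j=1}^{r-1}j!/r^j\ge e^{-r^2}$.

Choose an integer $L$ with $R^L>\rho$. By Lemma~\ref{lem:hartogs}, we have $\err_{Lk}(g_i)\le\rho^{-k}$ for all $i$ when $k$ is large. By~\eqref{eq:reduction}, Lemma~\ref{lem:det} then applies with $D=Lk$, $N=2b_kk+1$ and $\varepsilon=2\sqrt r\rho^{-k}$. Both $r$ and $N/r$ are $o(k)$. Taking $k$th roots and passing to the limit gives $\rho_1^{-1}\le e^{L\delta/\eta}K^{1/J}\rho^{-1}$. Letting $J\to\infty$ and then $\delta\to0$ contradicts $\rho_1<\rho$.

Now let $b_k/k\to\infty$ and $1<\rho<R_*$. We write
\[
\frac1{x+y}=\frac1{2\pi\ii}\oint\frac{\dd\xi}{(\xi+y)(x-\xi)},\qquad(x,y)\in\E\times\F,
\]
where the contour is a conformal level curve of $-\F$. We choose it to lie in the neighborhood provided by Lemma~\ref{lem:onepole} for $\Xi=-\F$ and to have $\E$ in its exterior. In the conformal parametrization, the trapezoidal rule with $b_k$ nodes has error $\mathcal O(e^{-\tau b_k})$ on $\E\times\F$ for some $\tau>0$. The absolute sum of its weights is bounded. We run Algorithm~\ref{alg} for all nodes simultaneously. By~\eqref{eq:crouzeix}, the total error is $\mathcal O(e^{-\tau b_k}+\rho^{-k})=\mathcal O(\rho^{-k})$.
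\end{proof}

We turn to the Fr\'echet derivative of a univariate function $g$ analytic near $\E$,
\begin{equation}\label{eq:frechet}
Dg\{A\}(cd^T)=\frac1{2\pi\ii}\oint g(z)(zI-A)^{-1}cd^T(zI-A)^{-1}\dd z.
\end{equation}
This equals $f\{A,A^T\}(cd^T)$ for $f(x,y)=g[x,y]$. The method of~\cite{Kressner2019} uses $k$ products with $A$ and $k$ products with $A^T$. Since $A^Tv=\overline{A^*\bar v}$, the latter are equivalent to products with $A^*$. We now count every product separately. Let $\tilde\varepsilon_k$ be defined like $\varepsilon_{k,b}$, for the task~\eqref{eq:frechet} and for algorithms that use $2k$ products in total. They may choose adaptively between $A$ and $A^*$ for each product.

\begin{theorem}\label{thm:frechet}
Let $\E$ have interior points, and let $\Ran$ and $\Rmer$ be the radii of the univariate function $g$. Then
\[
1/\Rmer\le\limsup_{k\to\infty}\tilde\varepsilon_k^{\,1/k}\le1/\Ran,
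\]
and the tensorized Arnoldi method satisfies the upper bound. In particular, if $0\notin\E$ and $g$ is a branch of $\log z$ or of $z^p$ with $p\notin\m
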